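# Large-Scale Bandits, KWIK Learning, and Streaks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Abernethy, Amin, Draief and Kearns that a KWIK learner and a fixed-state optimizer together yield an efficient no-regret bandit algorithm. Our algorithm moves to a more accurate learner after each round without a "don't know", and returns to the first learner otherwise. Each resulting streak has constant cost, and only boundedly many streaks can have a given length. The proof needs no tuning and no doubling trick. We also give an elementary, unconditional proof of the accompanying impossibility result.

## 1. Introduction

We study multi-armed bandit (MAB) problems with too many states and actions to learn each payoff separately. The main result of Abernethy et al. (2013) reduces such problems to "Knows What It Knows" (KWIK) learning (Li et al., 2011), provided one can optimize over actions when the state is held fixed.

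Their argument has two stages. The first (their Theorem 1) makes the average regret small by tuning an accuracy, a confidence and a horizon. The second (their Corollary 1, proved in their Appendix A.1) makes it tend to zero. It restarts the algorithm in epochs whose lengths are computed from the KWIK bounds, and then estimates a weighted sum over epochs.

Our contribution is to replace both stages by one count, which proves the no-regret conclusion directly. We keep their way of playing a single round, and their observation that a round is nearly optimal unless the learner abstains or errs. Their fixed-parameter bound is that observation summed over rounds. We rederive it, together with its rate, and claim no new idea there. What is new is the rule for choosing a learner on each round, which removes the tuning, the epoch schedule and the estimate over epochs.

The explore-or-exploit observation goes back to Kearns & Singh (2002) and Brafman & Tennenholtz (2002). Keeping one estimator per accuracy level is also familiar: Auer (2002) and He et al. (2021) do so for linear payoffs, selecting the level by confidence width. Besson & Kaufmann (2018) study doubling tricks for bandits. We know of no earlier use of the streak rule below, and of no other published proof of the reduction.

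## 2. The Bandit Problem

**The Setting.** A known class $\mathcal F$ contains an unknown payoff function $f:\mathcal X\times\mathcal A\to[0,1]$. On round $t$ the algorithm sees an arbitrary state $\mathbf x^t\in\mathcal X$, plays $\mathbf a^t\in\mathcal A$, and observes $f(\mathbf x^t,\mathbf a^t)+\eta^t$. The noise terms $\eta^t$ are i.i.d. with mean zero. Write

$$r_t=\max_{\mathbf a\in\mathcal A}f(\mathbf x^t,\mathbf a)-f(\mathbf x^t,\mathbf a^t),\qquad R(T)=\mathbb E\sum_{t=1}^T r_t .$$

**Definition 1.** *An algorithm has* no regret *if $R(T)/T\to0$ for every $f\in\mathcal F$ and every state sequence.*

## 3. Assumptions: A Learner and an Optimizer

We make the two assumptions of Abernethy et al. (2013).

### 3.1. The KWIK Learner

A KWIK learner receives inputs $\mathbf z\in\mathcal X\times\mathcal A$ one at a time, each of which may depend on the interaction so far. It replies with a number or with $\perp$ ("don't know"). After a $\perp$, and only then, it is shown $f(\mathbf z)$ plus fresh noise. It *fails* if it ever replies with a number farther than $\epsilon$ from $f(\mathbf z)$.

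**Definition 2.** *$\mathcal F$ is* KWIK-learnable *if for all $\epsilon,\delta>0$ there is a learner $\mathtt{KWIK}(\epsilon,\delta)$ that, for any $f\in\mathcal F$ and any inputs, replies $\perp$ at most $B(\epsilon,\delta)<\infty$ times and fails with probability at most $\delta$.*

Some formulations promise the bound on $\perp$ only for successful runs. In that case, let the learner answer $0$ from the moment it would exceed the bound. This changes no successful run and yields Definition 2.

### 3.2. The Fixed-State Optimizer

Given a state $\mathbf x$, the optimizer $\mathtt{Opt}(\epsilon)$ adaptively queries actions and then outputs one. If each query $\mathbf a$ is answered within $\epsilon$ of $f(\mathbf x,\mathbf a)$, then the payoff of the output is within $\epsilon$ of $\max_{\mathbf a}f(\mathbf x,\mathbf a)$.

A subroutine that exceeds its time bound is stopped with a default output, so every round ends even after a failure.

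## 4. A Reduction by Counting Streaks

For $s=1,2,\dots$ put $\epsilon_s=(s+1)^{-2}$, so that $\sum_s\epsilon_s<1$. Let $K_s$ be a copy of $\mathtt{KWIK}(\epsilon_s,\epsilon_s)$, and let $B_s=B(\epsilon_s,\epsilon_s)$. Each copy is created when first needed and is **never restarted**. We call $s$ the *level*.

**Algorithm 1** (StreakBandit). Start with $s=1$. On each round $t$:

1. Run $\mathtt{Opt}(\epsilon_s)$ at state $\mathbf x^t$, answering each query $\mathbf a$ with the reply of $K_s$ to $(\mathbf x^t,\mathbf a)$.
2. If $K_s$ replies $\perp$ to a query $\mathbf a$, *interrupt* the optimizer. Play $\mathbf a$, give the observed payoff to $K_s$, and set $s\leftarrow1$.
3. Otherwise, play the optimizer's output and set $s\leftarrow s+1$.

**Theorem 1.** *Suppose $\mathcal F$ has a KWIK learner and a fixed-state optimizer. For every $f\in\mathcal F$, every state sequence and all integers $T,k\ge1$, Algorithm 1 satisfies*

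$$R(T)\le 3\left(1+B_1+\dots+B_k+\frac Tk\right).$$

*In particular, it has no regret. Round $t$ costs at most one run of the optimizer and one KWIK trial per query, with parameters no smaller than $(t+1)^{-2}$.*

*Proof.* Each $K_s$ receives feedback exactly as its protocol requires, so the event $F_s$ that it ever fails has probability at most $\epsilon_s$. A round $t$ at level $s$ satisfies

$$r_t\le \mathbf 1[\text{round } t\text{ is interrupted}]+\mathbf 1[F_s]+\epsilon_s, \tag{1}$$

because $r_t\le1$ always, and the optimizer's guarantee applies when both indicators vanish.

Split the first $T$ rounds into *streaks* by cutting after each interrupted round. A streak visits levels $1,2,\dots$ in order and contains at most one interruption. By (1), the regret of every streak is at most the single random variable

$$Z=1+\sum_{s\ge1}\bigl(\mathbf 1[F_s]+\epsilon_s\bigr),\qquad\text{and}\qquad \mathbb E Z\le3 .$$

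Apart from the last streak, a streak of length $s$ ends with a $\perp$ from $K_s$, so there are at most $B_s$ of them. At most $T/k$ streaks are longer than $k$. Every run therefore has at most $1+B_1+\dots+B_k+T/k$ streaks. Multiplying this deterministic number by $\mathbb EZ$ gives the bound.

Hence $\limsup_T R(T)/T\le3/k$ for every $k$, so $R(T)/T\to0$. The cost claim holds because the level on round $t$ is at most $t$. □

This proves the reduction in its no-regret form, uniformly over $f$ and the states, with no condition on the growth of $B$.

An unfinished streak costs no more than a finished one, whereas an unfinished epoch needs separate care. The last inequality in Appendix A.1 of Abernethy et al. requires the planned length of the current epoch to be at most $T$, which can be false early in that epoch. One can repair this by making each epoch long compared with the *next* epoch's don't-know bound. With streaks the issue does not arise.

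The quantitative statements about their own algorithm follow from (1) as well. That algorithm, KWIKBandit, is Algorithm 1 with a single learner $\mathtt{KWIK}(\epsilon,\delta)$ and a single tolerance $\epsilon$ shared by all levels.

**Corollary 1** (Theorem 1 and Corollary 2 of Abernethy et al.). *KWIKBandit makes at most one optimizer run per round and one KWIK trial per query, and satisfies*

$$R(T)/T\le B(\epsilon,\delta)/T+\delta+\epsilon .$$

*Thus its average regret is arbitrarily small for small $\epsilon,\delta$ and large $T$. If $B(\epsilon,\delta)=O(\epsilon^{-d}\log^\kappa\delta^{-1})$ with $d>0$ and $\kappa\ge0$, then suitable parameters give $R(T)/T=O(T^{-1/(d+1)}\log^\kappa T)$.*

*Proof.* At most $B(\epsilon,\delta)$ rounds are interrupted. Sum (1) and take expectations. For the rate, put $\epsilon=T^{-1/(d+1)}$ and $\delta=1/T$. □

**Remark: Rates Without a Horizon.** Algorithm 1 was chosen for the shortest proof. It may store $T$ learners, and its rate is slower than the tuned rate above. To improve both, let the levels $2^{j-1}\le s<2^j$ share one learner, with $\epsilon=\delta=2^{-j}(j+1)^{-2}$ and don't-know bound $B'_j$. Then $\mathbb EZ\le3$ still holds, and the same count gives

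$$R(T)\le3\left(1+B'_1+\dots+B'_k+T/2^k\right).$$

Under the hypothesis on $B$ in Corollary 1, taking $k=\lceil(\log_2T)/(d+1)\rceil$ yields $R(T)/T=O(T^{-1/(d+1)}\log^{2d+\kappa}T)$. This variant stores $O(\log T)$ learners and does not need to know $T$.

### 4.1. Impossibility Without Trapdoors

Abernethy et al. (2013, Theorem 2) complement the reduction with a class that is fixed-state optimizable and learnable with no regret under supervision, yet hard as a bandit problem. They use trapdoor functions on $n$ states, and prove hardness for efficient algorithms over $\mathrm{poly}(\log n)$ rounds.

We keep their device of encoding the best action in a low payoff. In place of the trapdoor, we split the encoding into two shares with a one-time pad (Shannon, 1949). An optimizer at a fixed state can read both shares, while a bandit algorithm reads only one before the state changes.

**Theorem 2.** *For every $n=2^m$ there is a class with $n$ states, $n+2$ actions and noiseless payoffs such that:*

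- *At any fixed state, two queries determine an optimal action.*
- *A supervised learner that sees the true value after each prediction has total absolute error at most $3$ on any input sequence, using $\mathrm{poly}(m)$ time per trial.*
- *For every bandit algorithm, efficient or not, and every $T$, some $f$ in the class has the following property. With independent uniform states, $r_t\ge1-1/n$ for all $t\le T$ with probability at least $1-T^2/n$.*

*Proof.* Let $\mathcal X=\mathbb Z_n=\{0,\dots,n-1\}$ and $\mathcal A=\mathbb Z_n\cup\{\mathsf L,\mathsf R\}$. For each secret $w\in\mathbb Z_n$ and pad $p:\mathbb Z_n\to\mathbb Z_n$, the class contains the function

$$f(x,a)=\mathbf 1[a=w]\ \ (a\in\mathbb Z_n),\qquad f(x,\mathsf L)=\frac{p(x)}{n^2},\qquad f(x,\mathsf R)=\frac{(p(x)+w)\bmod n}{n^2}.$$

Action $w$ pays $1$, and every other action pays less than $1/n$. Querying $\mathsf L$ and $\mathsf R$ at one state reveals $w$ by subtraction.

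The supervised learner predicts $1$ if the action has ever paid $1$. Otherwise it repeats the value of a pair it has already seen, and predicts $0$ on a new pair. It errs by $1$ on the first appearance of $w$, and by less than $1/n$ on the first appearance of each of the $2n$ pairs $(x,\mathsf L)$, $(x,\mathsf R)$. It makes no other errors.

For the last claim, draw $w$ and $p$ independently and uniformly. Some state repeats with probability at most $T(T-1)/(2n)$. Condition on any sequence of distinct states. Each round then uses a fresh value of $p$, so the payoff of $\mathsf L$ or $\mathsf R$, whichever is played, is uniform on $\{0,\dots,n-1\}/n^2$ and independent of $w$ and the past.

Until it plays $w$, the algorithm therefore faces a game in which $\mathsf L$ and $\mathsf R$ return independent uniform values and all other actions return $0$. Its $T$ actions in that game are independent of $w$, so they include $w$ with probability at most $T/n$. Altogether it plays $w$ with probability at most $T(T-1)/(2n)+T/n\le T^2/n$. By averaging, this also holds for some fixed $(w,p)$. □

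As in the original construction, the fast optimizer relies on reading $\Theta(\log n)$ bits of a payoff. Here any tolerance below $1/(2n^2)$ suffices.

Unlike the original parameter, our pad has length exponential in $m$. Short parameters can be had at the price of an assumption. If one-way functions exist, then there are efficiently computable functions on $m$-bit strings, with $\mathrm{poly}(m)$-bit keys, that no efficient oracle algorithm distinguishes from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999). Take $p$ from such a family. The first two claims are unchanged. A distinguisher can choose $w$ and simulate the bandit problem from oracle access to $p$, so an efficient bandit algorithm plays $w$ within $\mathrm{poly}(m)$ rounds with only negligible probability.
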